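# Sparse Passive Protectors Locate an Information Source on the Square Grid More Finely Than Their Spacing

Claude

*Autonomous unpublished manuscript*

Abstract: **A passive protector is a dormant node that starts spreading anti-information when a rumor reaches it. On a tree, the region that it finally protects reveals only the branch containing the source. We ask what the *shape* of this region reveals in a network with cycles. We study the infinite square grid, with exponential delays of the same rate for both kinds of information. Let the source lie in a box of side $2n$, and scatter $k$ protectors on average over the box of twice that side. If $k\to\infty$ and $k=o(n^2)$, then one snapshot, taken at any known time, locates the source with error $o(n/\sqrt k)$ in probability. This is of smaller order than the distance to the nearest protector. For large fixed $k$ and $n\to\infty$, the error is $O(n/\sqrt{k\log k})$ at any fixed confidence level, even after every node has been reached. Conversely, in this final snapshot no fixed number of protectors gives error $o(n)$, and for fixed $k$ and $n\to\infty$, rules of bounded range have error at least of order $n/k$. The proofs use a theorem of Damron and Hanson on geodesics and a recent preprint proving differentiability of the limit shape.**

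Index Terms: **Information source localization, protector diffusion, SI model, first-passage percolation.**

## I. INTRODUCTION

Rumors, infections and computer viruses are often noticed long after they have started, and their origin must then be inferred from a snapshot of the network. Shah and Zaman [2], [3] showed that on regular trees of degree at least three, the source of a Susceptible-Infected (SI) diffusion can be found with probability bounded away from zero. Choi, Moon, Shin and Yi [1] added a *passive protector*, which spreads anti-information once the rumor has reached it. They found that on regular trees it does not raise the limiting detection probability of maximum likelihood, and they turned to prior information about its distance from the source. In their simulations with a uniform prior, however, the protector does help, and it helps most on a grid torus.

This suggests a question. On a tree, the protector eventually wins everything behind it. On a grid, the rumor can go around the anti-information and enclose it. What remains is a finite island of protected nodes, which we call the *shadow* of the protector. *Do these islands remember where the rumor came from, and how accurately can a few of them locate it?*

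We show that each shadow is a noisy compass. Our results, all for equal rates on $\mathbb Z^2$, are as follows.

1) Randomly placed protectors, of growing number and vanishing density, locate the source to within a vanishing fraction of their spacing. This holds at every observation time. The detector sees no infection times and does not know who informed whom.

2) For large fixed $k$ and $n\to\infty$, the final snapshot gives error $O(n/\sqrt{k\log k})$. Thus $k$ protectors multiply the probability of exact detection by at least order $k\log k$. On a tree of maximum degree $d$, this factor is at most $dk+1$.

3) With a fixed number $k$ of protectors, however placed, the error from the final snapshot is of order $n$. As $n\to\infty$, it is at least of order $n/k$ for rules that read each shadow only up to a fixed range. We do not determine the optimal dependence on $k$.

**Related work.** The closest work is [1], whose analysis concerns one protector on a regular tree. Other results on trees use suspect sets [4], confidence sets [5] or queries [6]. The observers of Pinto, Thiran and Vetterli [7] record when and from whom they received the information, which protectors do not. On lattices, Goenka, Keevash and Przybyłowski [8] study the source of a simple random walk.

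Spreading with randomly placed dormant seeds is the first-passage percolation in a hostile environment of Sidoravicius and Stauffer [9], which has been studied for survival and coexistence. We know of no earlier result that infers the source from the shapes of the seeds' clusters. Our geometric inputs are [11] and [12]. The last step of our estimator is a classical one-step correction [14, Sec. 5.7], and rates of the form $(k\log k)^{-1/2}$ are known in other nonregular location problems [15].

## II. SYSTEM MODEL

### A. Information Spreading Model

The network is $\mathbb Z^2$ with nearest-neighbor edges. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the nodes within distance $r$ of $x$, and $\Lambda_n=[-n,n]^2\cap\mathbb Z^2$. Edges have independent exponential delays of mean one. Let $T(x,y)$ be the least total delay of a path from $x$ to $y$. The minimizing path $\Gamma(x,y)$ is almost surely unique and is called the *geodesic*.

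There is a source $s$ and a set $P$ of protectors. As in [1], a protector is dormant until it is reached, both kinds of information have the same rate, and a reached node never changes state. A protector spreads anti-information whichever kind reaches it. The source spreads the rumor even if $s\in P$. Hence, at time $t\in(0,\infty]$, a node $y$ is

- *susceptible* if $T(s,y)>t$;
- *protected* if $T(s,y)\le t$ and $\Gamma(s,y)$ meets $P\setminus\{s\}$;
- *infected* otherwise.

These states form the snapshot. Without protectors, the snapshot at $t=\infty$ carries no information.

In the *random placement*, $s\in\Lambda_n$ is arbitrary, and each node of $\Lambda_{2n}$ belongs to $P$ with probability $\varepsilon$, independently of everything else. We allow $n=\infty$. The expected number of protectors and their spacing are
$$k=\varepsilon|\Lambda_{2n}|,\qquad \ell=\varepsilon^{-1/2}.$$

### B. Shadows and Source Estimators

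The *shadow* of a node $p$ is
$$D_s(p)=\{y:\ p\in\Gamma(s,y)\}.$$
It is connected, contains $p$, and does not depend on $P$. At $t=\infty$, the protected set is the union of the shadows of the nodes of $P\setminus\{s\}$.

An *estimator* $\hat s$ is a possibly randomized function of $P$, the snapshot and the parameters $n,t,\varepsilon$. An *$L$-local rule* receives, in place of the snapshot, the truncated shadows $D_s(p)\cap B(p,L)$ for $p\in P$.

### C. Known Results

We use three facts.

**(F1)** (Shape theorem; see [10].) There is a norm $\mu$, invariant under the symmetries of the grid, such that almost surely $T(0,x)/\mu(x)\to1$ as $|x|\to\infty$.

**(F2)** ([12].) The norm $\mu$ is differentiable on $\mathbb R^2\setminus\{0\}$.

The preprint [12] also proves strict convexity, which we do not need.

For a unit vector $\theta$, take the tangent line to $\{\mu\le1\}$ at $\theta/\mu(\theta)$. The *sector* $\Sigma_\theta$ is the set of directions of its contact points. By (F2), the sectors are closed arcs that partition the circle. In an axis or diagonal direction, symmetry makes the tangent perpendicular to that direction. So a sector contains at most one of these eight directions, and its length is less than $\pi/2$.

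A sequence is *directed in* an arc if it tends to infinity and all its limiting directions lie in that arc. An infinite path is a geodesic if all its finite segments are. Paths *converge* if each initial segment is eventually constant.

**(F3)** ([11, Theorem 1], whose hypotheses hold by (F2).) Fix $\theta$. Almost surely, every node $y$ has an infinite geodesic $\Gamma_y^\theta$ directed in $-\Sigma_\theta$, and $\Gamma(y,x_j)\to\Gamma_y^\theta$ for every sequence $(x_j)$ directed in $-\Sigma_\theta$. Moreover, no doubly infinite geodesic has an end directed in $-\Sigma_\theta$.

With this sign convention, $\theta$ is the direction in which the rumor travels.

## III. MAIN RESULTS: LOCALIZATION ERROR

### A. Achievable Error

Let $R=\min\{n,\,t,\,1/\varepsilon\}$.

**Theorem 1:** *For every $\delta\in(0,1)$ there is a constant $C_\delta$, and for every $M\ge2$ there is $\varepsilon_0(\delta,M)>0$, with the following property. Under the random placement with $\varepsilon\le\varepsilon_0$ and $R\ge C_\delta M\ell$, there is an estimator such that, for every $s\in\Lambda_n$,*
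$$\mathbb P\left(|\hat s-s|\le \frac{C_\delta\,\ell}{\sqrt{\log M}}\right)\ge1-\delta .$$

**Corollary 1:** *Consider the random placement.*

*(i) Let $\varepsilon\to0$ and $k\to\infty$, where $k=n=\infty$ is allowed. For any observation times, there are estimators with $|\hat s-s|/\ell\to0$ in probability, uniformly in $s\in\Lambda_n$.*

*(ii) Fix $k\ge k_0(\delta)$. For all large $n$ and all $t\in[n,\infty]$, there is an estimator whose error is at most $C'_\delta\,n/\sqrt{k\log k}$ with probability at least $1-\delta$, for every $s\in\Lambda_n$.*

We make three comments.

(a) The protector nearest to the source is at distance of order $\ell$. So, with probability tending to one, the estimate in (i) is closer to the source than any protector is.

(b) Let $t=\infty$ and let the source be uniform on a set of $N$ nodes. On a tree of maximum degree $d$ with $k$ protectors, the snapshot depends only on the component of $s$ after deleting $P$, or on $s$ itself if $s\in P$. There are at most $dk+1$ possibilities, so the detection probability is at most $(dk+1)/N$. On the grid, with $N=|\Lambda_n|$, a uniform guess in the disc given by (ii) succeeds with probability at least $c\,k\log k/N$, for an absolute $c>0$.

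(c) The reason for the logarithm is that there are of order $4^j$ protectors at distance about $2^j\ell$. Moving the source by $\ell$ turns their compasses by an angle of order $2^{-j}$. Each scale therefore contributes a comparable amount of information.

### B. Unavoidable Error

Let
$$q(L)=\limsup_{|s|\to\infty}\mathbb P\big(D_s(0)\not\subset B(0,L)\big).$$
Lemma 2 below shows that $q(L)\to0$ as $L\to\infty$.

**Theorem 2:** *Fix integers $k,L\ge1$ and $\beta\in(0,1/4]$. Let $t=\infty$ and let $s$ be uniform on $\Lambda_n$. Let $P$ be any set of at most $k$ nodes, chosen independently of $s$ and the delays. Every sequence of estimators satisfies*
$$\limsup_{n\to\infty}\mathbb P(|\hat s-s|\le\beta n)\le k\,q(L)+80\,kL^2\beta .$$
*For $L$-local rules, the term $k\,q(L)$ can be omitted.*

Taking $L$ large and then $\beta$ small shows that no fixed number of protectors gives error $o(n)$.

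At $t=\infty$, the estimator of Corollary 1(ii) agrees, with probability tending to one, with an $L$-local rule for an absolute constant $L$ (Section IV-B). For such rules, with the random placement, large fixed $k$ and $n\to\infty$, the best error therefore lies between the orders $n/k$ and $n/\sqrt{k\log k}$.

## IV. PROOF OF THEOREMS

Throughout, $C$ denotes absolute constants. The lemmas are proved in Section V.

### A. Proof of Theorem 1

**Lemma 1:** *Let $H_r$ be the largest number of nodes on $\Gamma(0,z)$ over $z\in B(0,r)$. Then $\mathbb E H_r^2\le Cr^2$ for $r\ge1$.*

Define the shadow cast by a source at infinity by
$$D^\theta(p)=\{y:\ p\in\Gamma_y^\theta\}.$$
Let $\nu_\theta$ be the law of $D^\theta(0)$, and put $\nu_x=\nu_{x/|x|}$ for $x\ne0$.

**Lemma 2:** *Fix $\theta$. Almost surely, $D^\theta(0)$ is finite and there is $\gamma>0$ such that*
$$D_s(0)=D^\theta(0)\quad\text{whenever } |s|\ge1/\gamma \text{ and } \big|\theta+s/|s|\big|\le\gamma. \tag{1}$$
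*The map $\theta\mapsto\nu_\theta$ is continuous in total variation, and $q(L)\to0$.*

The next lemma says that shadows of bounded size already indicate the direction of travel.

**Lemma 3:** *There are integers $L_1\le L_0$ and $\kappa>0$ such that the following hold, where $\mathcal S$ is the family of subsets of $B(0,L_0)$.*

*(a) For either sign, if $\theta$ makes an angle of at least $\pi/4$ with $\pm e_1$, then $\nu_\theta(S)\le\nu_{\pm e_1}(S)-5\kappa$ for some $S\in\mathcal S$.*

*(b) Let $g(S)=\sum_{y\in S,\,|y|\le L_1}y$ and $m(x)=\sum_{S\in\mathcal S}\nu_x(S)g(S)$. Then*
$$a:=\int_{|\theta|=1}\theta\cdot m(\theta)\,d\theta>0 .$$

**Lemma 4:** *Fix $s$, a set $S\in\mathcal S$, and a continuous function $f$ of compact support. Almost surely, as $r\to\infty$,*
$$\frac1{r^2}\sum_{p\in\mathbb Z^2}f\Big(\frac{p-s}{r}-u\Big)\mathbf 1\{D_s(p)-p=S\}\longrightarrow\int f(x-u)\,\nu_x(S)\,dx,$$
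*uniformly for $u$ in bounded sets.*

Shadows may overlap or be unfinished, so we must say how they are read from the snapshot. Let $p\in P$ be protected, and let $U$ be its component in the protected set. Define the *reading* $\sigma(p)=U-p$ if $U-p\in\mathcal S$, $U$ contains no other protector, and $U$ has no susceptible neighbor. In all other cases the reading is *void*, and we set $g(\text{void})=0$.

Call $p$ *obstructed* if another protector lies on $\Gamma(s,y)$ for some $y\in B(p,L_0+1)$. Let $Z_r$ be the number of obstructed protectors in $B(s,r)$.

**Lemma 5:** *A reading that is not void equals $D_s(p)-p$. If $D_s(p)-p\in\mathcal S$, all of $B(p,L_0+1)$ has been reached, and $p$ is not obstructed, then the reading is not void. Also, $\mathbb EZ_r\le C\varepsilon^2r^3$ for $r\ge1$.*

**The estimator.** By Lemma 2, we can fix $\alpha\in(0,1/10)$ such that
$$|\nu_x(S)-\nu_{x'}(S)|\le\kappa\quad\text{for all }S,\text{ if }|x|\ge1,\ |x-x'|\le2\alpha. \tag{2}$$
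Fix a continuous $\psi\ge0$ with integral one, supported in $\{|x|\le\alpha\}$. For $v\in\mathbb R^2$, let
$$F_S^\pm(v,r)=\frac1{\varepsilon r^2}\sum_{p\in P}\psi\Big(\frac{p-v}{r}\mp e_1\Big)\mathbf 1\{\sigma(p)=S\}.$$
Say that $v$ *passes at scale $r$* if $F_S^\pm(v,r)\ge\nu_{\pm e_1}(S)-2\kappa$ for both signs and all $S\in\mathcal S$. This tests whether the shadows on both sides of $v$ point away from $v$. The test is one-sided, so void readings cannot make a wrong point pass.

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$w(x)=\frac{\chi(|x|/M)}{\sqrt{1+|x|^2}},\qquad \lambda=\frac a2\int_0^\infty w(\rho e_1)\,d\rho\ \ge\ \frac a2\log M .$$
The constants $\eta\in(0,1/3)$, $A_0$ and $K\ge1$ will be chosen in this order, depending only on $\delta$. Set $A=A_0/\eta+5$.

> **Algorithm 1: Shadow-Based Source Estimation**
>
> 1. If $R=n$, set $v_{-1}=0$. Otherwise, let $v_{-1}$ be a uniformly chosen infected node of $\Lambda_{2n}$.
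> 2. Let $r_j=2^{-j}\eta R$, and let $J$ be the last index with $r_J\ge K\ell$. For $j=0,\dots,J$, choose a point $v_j\in\alpha r_j\mathbb Z^2$ within distance $Ar_j$ of $v_{j-1}$ that passes at scale $r_j$. If there is none, set $v_j=v_{j-1}$.
> 3. Compute $V=\sum_{p\in P}w\big((p-v_J)/\ell\big)\,g(\sigma(p))$.
> 4. Return the node nearest to $v_J-\ell V/\lambda$.

We take $C_\delta$ so large that $\eta R\ge(M+2K)\ell$. Below, $o(1)$ refers to $\varepsilon\to0$ with $\delta$ and $M$ fixed, and is uniform in $n,t,s$.

Since $t\ge R\ge\ell$, (F1) shows that, for small $\eta$, all of $B(s,3\eta R)$ has been reached with probability $1-o(1)$. We count the opposite event as a failure. This ball lies in $\Lambda_{2n}$ because $R\le n$.

**Step 1: the initial point.** We claim that $|v_{-1}-s|\le A_0R$ except with probability
$$C\eta+C\eta^{-2}(1+A_0)e^{-A_0/5}+o(1). \tag{3}$$
For large $A_0$, this is immediate if $R=n$, and it follows from (F1) if $R=t$.

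Suppose that $R=1/\varepsilon$. By Lemma 1, the expected number of protected nodes in $B(s,\eta R)$ is at most $C\varepsilon(\eta R)^3=C\eta(\eta R)^2$. So at least $(\eta R)^2$ nodes of this ball are infected, except with probability $C\eta+o(1)$.

For $y\in\Lambda_{2n}$, the path $\Gamma(s,y)$ has at least $\min\{|y-s|,n\}\ge|y-s|/5$ nodes in $\Lambda_{2n}\setminus\{s\}$. Hence $y$ is infected with probability at most $e^{-\varepsilon|y-s|/5}$. The infected nodes of $\Lambda_{2n}$ are therefore almost surely finite in number, and on average at most $CR^2(1+A_0)e^{-A_0/5}$ of them lie outside $B(s,A_0R)$. This proves (3).

**Step 2: descent to the scale $\ell$.** Extend $P$ to a Bernoulli set $\tilde P$ of density $\varepsilon$ on all of $\mathbb Z^2$. Define $\tilde F_S^\pm$ like $F_S^\pm$, with $\tilde P$ in place of $P$ and $D_s(p)-p$ in place of $\sigma(p)$. By Lemma 5, $F_S^\pm\le\tilde F_S^\pm$.

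Write $u=(v-s)/r$ and
$$\Phi_S^\pm(u)=\int\psi(x)\,\nu_{x+u\pm e_1}(S)\,dx .$$
By Lemma 4, with probability $1-o(1)$, the conditional mean of $\tilde F_S^\pm(v,r)$ given the delays is within $\kappa/4$ of $\Phi_S^\pm(u)$. Since the lemma gives almost sure convergence, this holds simultaneously for all $r\ge\ell$ and $|u|\le2A$.

The conditional variance is at most $C/(\varepsilon r^2)$. At most $CA^2$ points of $\alpha r_j\mathbb Z^2$ lie within $2Ar_j$ of $s$. By Chebyshev's inequality,
$$|\tilde F_S^\pm(v,r_j)-\Phi_S^\pm(u)|\le\kappa/2 \tag{4}$$
holds at all these points, for all $j\le J$, all $S$ and both signs, except with probability
$$o(1)+\sum_{j\le J}\frac{CA^2}{\varepsilon r_j^2}\le o(1)+\frac{CA^2}{K^2}.$$
By Lemma 5 and Markov's inequality,
$$\|\psi\|_\infty\, Z_{2r_j}/(\varepsilon r_j^2)\le\kappa/2\quad\text{for all }j\le J, \tag{5}$$
except with probability $\sum_jC\varepsilon r_j\le C\eta$.

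Assume (4) and (5), and consider one of these grid points at scale $r_j$.

*If $|u|\le\alpha$, then $v$ passes.* By (2), $\Phi_S^\pm(u)\ge\nu_{\pm e_1}(S)-\kappa$. The test involves only nodes of $B(s,2r_j)$, where $P$ and $\tilde P$ agree. Lemma 5 and (5) give $F_S^\pm\ge\tilde F_S^\pm-\kappa/2$, and the claim follows from (4).

*If $|u|\ge2$, then $v$ fails.* Both vectors $u\pm e_1$ have length at least one. For one of the signs, $u\pm e_1$ makes an angle of at least $\pi/4$ with $\pm e_1$. Indeed, otherwise $|u_2|<1+u_1$ and $|u_2|<1-u_1$, which force $|u|<1$. For that sign, Lemma 3(a) and (2) give a set $S$ with $\Phi_S^\pm(u)\le\nu_{\pm e_1}(S)-4\kappa$. Now use (4) and $F_S^\pm\le\tilde F_S^\pm$.

Suppose that $|v_{j-1}-s|\le(A-1)r_j$, as Step 1 ensures for $j=0$. Every point tested at stage $j$ is then within $2Ar_j$ of $s$, and one of them is within $\alpha r_j$. Hence $|v_j-s|<2r_j\le(A-1)r_{j+1}$. By induction,
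$$v_J\in\alpha r_J\mathbb Z^2,\qquad |v_J-s|<2r_J<4K\ell. \tag{6}$$
Choose $\eta$, then $A_0$, then $K$, so that (6) fails with probability at most $\delta/2+o(1)$.

**Step 3: below the scale $\ell$.** Let
$$\Psi(u)=\int w(x-u)\,m(x)\,dx .$$
The field $m$ is bounded and commutes with the symmetries of the grid, and $w$ is radial. Hence $\Psi(0)=0$, and the derivative of $\Psi$ at $0$ is a multiple of the identity. Its trace is
$$-\int\nabla w\cdot m\,dx=-a\int_0^\infty\rho\,\frac{d}{d\rho}w(\rho e_1)\,d\rho=2\lambda .$$
The second derivatives of $w$ are bounded by $C(1+|x|)^{-3}$, uniformly in $M$. This bound is integrable on $\mathbb R^2$, so
$$|\Psi(u)-\lambda u|\le C|u|^2. \tag{7}$$

By (6), $v_J$ belongs to a deterministic set of at most $C$ points. Fix one such point $v$, and put $u=(v-s)/\ell$. Define
$$\tilde V(v)=\sum_{p\in P}w\Big(\frac{p-v}{\ell}\Big)\sum_{S\in\mathcal S}g(S)\,\mathbf 1\{D_s(p)-p=S\}.$$
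Only nodes of $B(s,(2M+4K)\ell)\subset B(s,2\eta R)$ contribute. The expected number of obstructed protectors there is at most $C(M+K)^3\sqrt\varepsilon=o(1)$. So $V=\tilde V(v_J)$ on (6), except with probability $o(1)$.

Since $\varepsilon\ell^2=1$, Lemma 4 shows that the conditional mean of $\tilde V(v)$ given the delays is within $1$ of $\Psi(u)$, with probability $1-o(1)$. The conditional variance of each coordinate is at most
$$C\varepsilon\sum_p w\big((p-v)/\ell\big)^2\le C\log M .$$
Apply Chebyshev's inequality at each possible $v$, and use (7). Except with a further probability $\delta/4+o(1)$,
$$\Big|V-\lambda\,\frac{v_J-s}{\ell}\Big|\le CK^2+1+C\sqrt{\delta^{-1}\log M}.$$
Multiply by $\ell/\lambda$ and recall that $\lambda\ge(a/2)\log M$. This gives the stated error, after enlarging $C_\delta$. Rounding adds at most $1$, which is below $\ell/\sqrt{\log M}$ for small $\varepsilon$. The total failure probability is at most $3\delta/4+o(1)$. ∎

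### B. Proof of Corollary 1

(i) By (F1), the center of the bounding rectangle of the reached set is almost surely within $o(t)$ of $s$ as $t\to\infty$. So, if $b=b(\varepsilon)\to\infty$ slowly enough, this center has error $o(\ell)$ in probability, uniformly over $t\le b\ell$.

If $t>b\ell$, then $R/\ell\to\infty$, because $n/\ell\ge\sqrt k/5$ and $1/(\varepsilon\ell)=\ell$. Apply Theorem 1 with $M$ large in terms of $\delta$, and let $\delta\to0$ slowly enough.

(ii) For large $n$ we have $R=n$ and $\ell\le5n/\sqrt k$. Take $M=\sqrt k/(5C_\delta)$. For large $k$, we have $M\ge2$ and $\log M\ge\frac14\log k$, and Theorem 1 applies. ∎

In case (ii) with $t=\infty$, the expected number of obstructed protectors is at most $C\varepsilon^2n^3\to0$. When there are none, every reading is determined by $D_s(p)\cap B(p,L_0+1)$, since shadows are connected. Thus Algorithm 1 agrees with an $(L_0+1)$-local rule with probability tending to one.

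### C. Proof of Theorem 2

We condition on $P$ and on the estimator's own randomness. All bounds below are uniform in both.

Put $N=\lfloor1/(2\beta)\rfloor\ge1/(4\beta)$ and $h=\lfloor(2n+1)/N\rfloor$, so that $h>2\beta n$ for large $n$. Apart from a fraction $o(1)$ of its nodes, $\Lambda_n$ splits into disjoint groups
$$s_j=s_0+jhe_1,\qquad 0\le j<N,$$
whose members are all at distance at least $\sqrt n$ from $P$. We use the same delays for all the sources of a group.

Fix $p\in P$ and $y\in B(p,L)$. We claim that the sequence $\mathbf 1\{y\in D_{s_j}(p)\}$, $0\le j<N$, changes value at most twice, with probability $1-o(1)$ uniformly over the groups.

Suppose not, and translate $p$ to the origin. Pass to a subsequence on which $y$ is fixed and each $-s_j/|s_j|$ converges to some $\theta_j$. The $\theta_j$ are weakly monotone along a closed half-circle. By Lemma 2, the indicators converge almost surely to $\mathbf 1\{0\in\Gamma_y^{\theta_j}\}$. So, with positive probability, there are four indices at which these limits alternate.

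By (F3), directions in the same sector give the same geodesic. The four sectors are therefore distinct, and their cyclic order is that of the indices. Two of the four geodesics pass through $0$, and their parts from $0$ onward form a connected subset of $D_y(0)$. The other two form a connected set disjoint from $D_y(0)$. We obtain two disjoint connected sets, each going to infinity in two sectors, with the two pairs of sectors interlaced. This is impossible in the plane, and the claim follows.

With probability $1-o(1)$, the list of truncated shadows thus takes at most $2k(2L+1)^2+1$ values as the source runs through a given group. Since $h>2\beta n$, each value leads to a successful estimate for at most one member. So an $L$-local rule succeeds with probability at most
$$\frac{2k(2L+1)^2+1}{N}+o(1)\le80\,kL^2\beta+o(1).$$

Finally, take an arbitrary estimator and feed it the union of the truncated shadows as the protected set. This defines an $L$-local rule. It agrees with the estimator unless some $D_s(p)$, $p\in P$, leaves $B(p,L)$, which has probability at most $k\,q(L)+o(1)$. ∎

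## V. PROOF OF LEMMAS

### A. Proof of Lemma 1

This is the standard path-counting argument of Kesten [13]. Let $c=1/(8e)$, and suppose that $\Gamma(0,z)$ has at least $j$ edges for some $z\in B(0,r)$. Then either some self-avoiding path of $j$ edges from $0$ has total delay at most $cj$, or $T(0,z)>cj$ for some $z\in B(0,r)$.

The first event has probability at most $4^j(cj)^j/j!\le2^{-j}$. For the second, join each $z$ to $0$ by a fixed path of at most $2r$ edges. A delay $\tau$ satisfies $\mathbb Ee^{\tau/2}=2$, so the probability is at most $(2r+1)^2\,2^{2r}e^{-cj/2}$. For $j\ge Cr$, the sum of the two bounds is at most $2e^{-cj/4}$. The lemma follows. ∎

### B. Proof of Lemma 2

Work on the event in (F3). If $0\in\Gamma_y^\theta$, convergence of finite geodesics shows that $\Gamma_y^\theta$ consists of $\Gamma(y,0)$ followed by $\Gamma_0^\theta$. If this happened for infinitely many $y$, a subsequence of the paths $\Gamma(0,y)$ would converge to an infinite path. Together with $\Gamma_0^\theta$, it would form a doubly infinite geodesic excluded by (F3). So $D^\theta(0)$ is finite.

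Let $|s_j|\to\infty$ with $s_j/|s_j|\to-\theta$. For fixed $y$, we have $0\in\Gamma(y,s_j)$ exactly when $\Gamma(y,s_j)$ begins with the finite path $\Gamma(y,0)$. For large $j$, this is equivalent to $0\in\Gamma_y^\theta$. Apply this to the finitely many nodes in or adjacent to $D^\theta(0)$. Since $D_{s_j}(0)$ is connected and contains $0$, it equals $D^\theta(0)$ for large $j$. As (F3) covers all such sequences at once, (1) holds for some $\gamma>0$.

For deterministic $\gamma$, let $E(\theta,\gamma)$ be the event (1). Its probability tends to one as $\gamma\to0$. Fix $\theta'$ with $|\theta'-\theta|<\gamma$. Sending $s$ to infinity in direction $-\theta'$ shows that $D^{\theta'}(0)=D^\theta(0)$ almost surely on $E(\theta,\gamma)$. Hence
$$\|\nu_{\theta'}-\nu_\theta\|_{\rm TV}\le1-\mathbb P(E(\theta,\gamma)), \tag{8}$$
which proves continuity.

Passing to subsequences with convergent directions and using (1), we get
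$$q(L)\le\sup_\theta\,\mathbb P\big(D^\theta(0)\not\subset B(0,L)\big).$$
These probabilities are continuous in $\theta$ and decrease to zero as $L\to\infty$. By Dini's theorem, the supremum tends to zero. ∎

### C. Proof of Lemma 3

The idea is a mass-transport identity: on average, a shadow is a reflected geodesic. By translation invariance,
$$\mathbb P(y\in D^\theta(0))=\mathbb P(0\in\Gamma_y^\theta)=\mathbb P(-y\in\Gamma_0^\theta).$$
Therefore, for integers $L\ge1$,
$$u_L(\theta):=\frac1{L^2}\,\mathbb E\sum_{y\in D^\theta(0),\,|y|\le L}y=\frac1{L^2}\,\mathbb E\sum_{z\in-\Gamma_0^\theta,\,|z|\le L}z. \tag{9}$$
Every node of $\Gamma_0^\theta$ in $B(0,L)$ lies on the geodesic from $0$ to the last such node. So the last sum has at most $H_L$ terms, and $|u_L(\theta)|\le C$ by Lemma 1.

Let $\mathcal K_\theta$ be the closed convex cone spanned by $\Sigma_\theta$. The path $-\Gamma_0^\theta$ is directed in $\Sigma_\theta$, so
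$$X_L=\frac1L\max\{\operatorname{dist}(z,\mathcal K_\theta):z\in-\Gamma_0^\theta,\ |z|\le L\}$$
tends to zero almost surely. Also $X_L\le1$. Replacing each $z$ in (9) by its nearest point in $\mathcal K_\theta$ changes $u_L(\theta)$ by at most $\mathbb E[X_LH_L]/L$. This tends to zero by Lemma 1 and the Cauchy–Schwarz inequality. Hence $\operatorname{dist}(u_L(\theta),\mathcal K_\theta)\to0$.

The sector has length less than $\pi/2$, so $\theta\cdot z\ge c_\theta|z|$ on $\mathcal K_\theta$, for some $c_\theta>0$. The path visits each annulus $\{j\le|z|<j+1\}$, so the norms of the terms in the last sum of (9) add up to at least $L(L-1)/2$. The same replacement now gives
$$\liminf_{L\to\infty}\ \theta\cdot u_L(\theta)\ge c_\theta/2>0. \tag{10}$$

(a) Every limit point of the bounded sequence $u_L(\theta)$ is a nonzero vector of $\mathcal K_\theta$. This sequence is determined by $\nu_\theta$, and the cones of distinct sectors meet only at $0$. So directions in distinct sectors have distinct laws.

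If $\theta$ makes an angle of at least $\pi/4$ with $e_1$, then $\theta\notin\Sigma_{e_1}$. Both $\nu_\theta$ and $\nu_{e_1}$ are probability measures on the countable family of finite sets, so $\nu_\theta(S)<\nu_{e_1}(S)$ for some finite $S$. By continuity and compactness, finitely many sets $S$ and a single gap $5\kappa$ serve all such $\theta$. The case of $-e_1$ is symmetric. Thus (a) holds for all large $L_0$.

(b) By (10), the bound $|u_L|\le C$ and Fatou's lemma, $\int\theta\cdot u_{L_1}(\theta)\,d\theta>0$ for some $L_1$. The shadows $D^\theta(0)$ are finite and $g$ is bounded, so $m(\theta)\to L_1^2\,u_{L_1}(\theta)$ boundedly as $L_0\to\infty$. Thus (b) also holds for all large $L_0$. ∎

### D. Proof of Lemma 4

By translation invariance, take $s=0$. Let $\pi_r$ be the measure that puts mass $r^{-2}$ at $p/r$ for each node $p$ with $D_0(p)-p=S$.

Fix $\zeta>0$. For each $\theta$, choose $\gamma$ with $\mathbb P(E(\theta,\gamma))\ge1-\zeta$. Finitely many of the arcs $\{\theta':|\theta'-\theta|<\gamma\}$ cover the circle. Let $Q$ be a half-open axis-parallel rectangle with rational corners, whose closure avoids $0$ and whose directions lie in one of these arcs. For large $r$ and every node $p\in rQ$, we have $D_0(p)=D^\theta(p)$ whenever the translate of $E(\theta,\gamma)$ by $p$ occurs.

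The indicator of this translate and the indicator of $\{D^\theta(p)-p=S\}$ are translation-covariant functions of the independent delays. They therefore form bounded, stationary, ergodic fields. By the multiparameter ergodic theorem [16, Ch. 6], their averages over $rQ$ converge almost surely to their means. (Apply that theorem to rectangles with a corner at the origin, and use inclusion–exclusion.) Together with (8), this gives
$$\limsup_{r\to\infty}\Big|\pi_r(Q)-\int_Q\nu_x(S)\,dx\Big|\le2\zeta\,\operatorname{area}(Q).$$

Every rational rectangle whose closure avoids $0$ is a finite disjoint union of such rectangles $Q$. Letting $\zeta\to0$ along a sequence, we obtain almost sure convergence on all these rectangles simultaneously. A small square around $0$ has limiting mass at most its area. Hence $\pi_r$ converges vaguely to $\nu_x(S)\,dx$, almost surely.

For bounded $u$, the functions $f(\cdot-u)$ are uniformly bounded, equicontinuous and supported in a common compact set. So their integrals converge uniformly. ∎

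### E. Proof of Lemma 5

The protected set is the union of the reached parts of the shadows $D_s(p')$, $p'\in P\setminus\{s\}$. Each nonempty part is connected and contains its protector. So, if the component $U$ of $p$ contains no other protector, it is the reached part of $D_s(p)$. If $U$ also has no susceptible neighbor, connectedness of $D_s(p)$ gives $U=D_s(p)$.

Conversely, suppose that $D_s(p)\subset B(p,L_0)$, that $B(p,L_0+1)$ has been reached, and that $p$ is not obstructed. Then $p\ne s$, and $B(p,L_0+1)$ contains no other protector. The protected nodes of this ball are exactly those of $D_s(p)$, and its remaining nodes are infected. So the reading is not void.

Finally, $P$ is independent of the delays, and two distinct nodes both belong to $P$ with probability at most $\varepsilon^2$. By Lemma 1,
$$\mathbb EZ_r\le\varepsilon^2\sum_{p\in B(s,r)}\ \sum_{y\in B(p,L_0+1)}\mathbb E H_{r+L_0+1}\le C\varepsilon^2r^3 .\qquad ∎$$

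## VI. CONCLUSION

On the square grid with equal rates, the region won by a passive protector is a permanent, noisy record of the direction from which the rumor arrived. Sparse random protectors, in growing number, therefore locate the source more finely than their own spacing, even when they are far too few to contain the rumor.

We have not shown that the rate $n/\sqrt{k\log k}$ is optimal. A polynomial bound on $q(L)$ would turn Theorem 2 into a polynomial lower bound for all estimators. The constants in Algorithm 1 are not explicit, and Corollary 1(i) has no rate, because the proofs use compactness and the ergodic theorem. Unequal rates and higher dimensions are not covered.

## REFERENCES

[1] J. Choi, S. Moon, J. Shin and Y. Yi. Information Source Localization with Protector Diffusion in Networks. *Journal of Communications and Networks*.

[2] D. Shah and T. Zaman. Rumors in a Network: Who's the Culprit? *IEEE Transactions on Information Theory*, 57(8):5163–5181, 2011.

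[3] D. Shah and T. Zaman. Finding Rumor Sources on Random Trees. *Operations Research*, 64(3), 2016.

[4] W. Dong, W. Zhang and C. W. Tan. Rooting Out the Rumor Culprit from Suspects. In *Proc. IEEE ISIT*, 2013.

[5] J. Khim and P.-L. Loh. Confidence Sets for the Source of a Diffusion in Regular Trees. *arXiv:1510.05461*, 2015.

[6] J. Choi, S. Moon, J. Woo, K. Son, J. Shin and Y. Yi. Rumor Source Detection under Querying with Untruthful Answers. In *Proc. IEEE INFOCOM*, 2017.

[7] P. C. Pinto, P. Thiran and M. Vetterli. Locating the Source of Diffusion in Large-Scale Networks. *Physical Review Letters*, 109:068702, 2012.

[8] R. Goenka, P. Keevash and T. Przybyłowski. Source Localisation in Simple Random Walks. *arXiv:2601.10624*, 2026.

[9] V. Sidoravicius and A. Stauffer. Multi-Particle Diffusion Limited Aggregation. *Inventiones Mathematicae*, 218, 2019.

[10] A. Auffinger, M. Damron and J. Hanson. *50 Years of First-Passage Percolation*. American Mathematical Society, 2017.

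[11] M. Damron and J. Hanson. Bigeodesics in First-Passage Percolation. *Communications in Mathematical Physics*, 349, 2017. arXiv:1512.00804.

[12] OpenAI. Strict Convexity and Differentiability of the Planar Exponential First-Passage Limit Shape. Preprint, github.com/openai/math, September 2026.

[13] H. Kesten. Aspects of First Passage Percolation. In *Lecture Notes in Mathematics*, vol. 1180, Springer, 1986.

[14] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[15] M. Woodroofe. Maximum Likelihood Estimation of a Translation Parameter of a Truncated Distribution. *Annals of Mathematical Statistics*, 43, 1972.

[16] U. Krengel. *Ergodic Theorems*. De Gruyter, 1985.
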